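# Equivalent regression trees and the mixing time of Bayesian CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian regression trees are fitted by Markov chains that grow and prune leaves, and these chains can need time exponential in the sample size $n$. Alexandr et al. (2024) proposed to speed them up by moving between equivalent trees, which partition the data in the same way.

We prove that this works for a single tree with the Chipman–George–McCulloch prior and Gaussian noise of known variance. Take a fixed number of covariates, any design, and a bounded regression function given by a tree with $L$ leaves. Adding one local move between equivalent trees gives mixing time $n^{O(L\log^2(2L))}$ with high probability. No condition on signal strength is needed, and the bound is a case of an oracle inequality for all bounded regression functions. The exponent is optimal up to the logarithmic factor, already for two covariates, and even if jumps to nearly equivalent trees are allowed. When the number of covariates is unbounded, equivalent trees cannot be sampled uniformly in polynomial time unless NP = RP. Nevertheless, for independent discrete covariates and a sparse tree, under a margin condition and a suitable sparsity prior, we give an efficient sampler whose mixing time is at most linear in the number of covariates and does not grow with $n$.

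## 1. Introduction

**Motivation.** Bayesian CART (Chipman et al., 1998) estimates a regression function by a step function whose pieces are the leaves of a random decision tree. It is also the building block of BART (Chipman et al., 2010). A chain that only grows and prunes leaves cannot revise the rule at the root without first discarding the whole fit. As a remedy, Alexandr et al. (2024, Section 3) suggested moving directly between trees that induce the same, or nearly the same, partition of the data. They asked how to characterize, count and sample such trees. Behind these questions lies our main one: do such moves actually remove the exponential bottleneck?

Moves of this kind have been used in practice. Examples are the restructuring move of Wu et al. (2007) and the rotations of Gramacy and Lee (2008) and Pratola (2016). We know of no mixing time bound for them. Ronen et al. (2022) proved an exponential lower bound for the grow and prune chain. Tan et al. (2024) proved hitting time lower bounds for discrete covariates, and showed that more trees or tempering dampen the growth in $n$. Kim and Ročková (2023) proved polynomial mixing, under conditions on the signal, for dyadic trees in one covariate, where distinct trees are never equivalent.

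In Section 2 we define one local move, the *exchange*, and show that it connects every equivalence class.

In Section 3 we prove the main result. Suppose the number $p$ of covariates is fixed, the regression function $f$ is bounded, and the noise is Gaussian with known variance. For any design, with high probability, the chain that grows, prunes and exchanges satisfies
$$\log t_{\rm mix}\le C\min_T\ \log^2(2|T|)\,\bigl(|T|\log n+\|f-f_T\|^2\bigr).$$
Here $|T|$ is the number of leaves, and $f_T$ is the best approximation to $f$ that is constant on them. For a fixed step function the mixing time is therefore polynomial in $n$.

In Section 4 we show that the exponent must grow linearly with the number of leaves in the worst case, even if the chain can jump between nearly equivalent trees.

In Section 5 we turn to counting and sampling. Both take polynomial time for fixed $p$ or on a full grid, and both are hard in general.

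For fixed $p$, dynamic programming also samples the posterior itself in $n^{O(p)}$ operations, so Sections 3 and 4 concern what local chains can do. In Section 6 we let $p$ be large. For independent discrete covariates, under sparsity and margin conditions, we obtain a mixing time bound that is linear in $p$ and free of $n$.

All results are for a single tree. We do not treat the BART sampler with several trees.

## 2. Equivalent regression trees

### 2.1 Setting & notation

Fix $x_1,\dots,x_n\in\mathbb R^p$, with $n\ge2$ and ties allowed. We observe $y_i=f_i+\varepsilon_i$, where $f_i=f(x_i)$, $|f_i|\le F$, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$.

A *rule* $X_j<c$ divides a set $A\subseteq[n]$ into two parts. It *cuts* $A$ if both parts are nonempty. On $A$, we identify rules that use the same variable and give the same parts. A *tree on $A$* is either the single leaf $A$, or a rule that cuts $A$ together with a tree on each part.

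We identify nodes with sets of observations. Each node of a tree on $[n]$ is a *cell*, meaning a nonempty set cut out by an axis-parallel box. There are at most $n^{2p}$ cells. Two trees are *equivalent* if they have the same leaves. The vector $f_T$ averages $f$ over each leaf of $T$.

We use the prior $\Pi$ of Chipman et al. (1998), with $0<\alpha<1$ and $\beta>0$. A node at depth $d$ that can be cut is split with probability $\alpha(1+d)^{-\beta}$. Its variable is uniform among those that can cut it, and its rule is uniform among the rules on that variable that cut it. Leaf values are independent $\mathcal N(0,\tau^2)$. Integrating them out gives
$$\pi(T)\propto\Pi(T)\prod_{\text{leaves }B}\Bigl(1+\frac{|B|\tau^2}{\sigma^2}\Bigr)^{-1/2}\exp\max_\mu\Bigl\{-\sum_{i\in B}\frac{(y_i-\mu)^2}{2\sigma^2}-\frac{\mu^2}{2\tau^2}\Bigr\}.\tag{1}$$

The mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from the worst start. We use two standard facts (Levin and Peres, 2017, Chapters 7 and 12). A lazy reversible chain with inverse spectral gap $t_{\rm rel}$ has $t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\pi_{\min})\rceil$. Also, if $\pi(\mathcal A)\le1/2$ and every move out of $\mathcal A$ lands in $\mathcal B$, then
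$$t_{\rm mix}\ge\frac{\pi(\mathcal A)}{4\pi(\mathcal B)}.\tag{2}$$

### 2.2 Preliminaries & special cases

A *grow* move splits a leaf, and a *prune* move reverses this.

Now let two rules $h_1,h_2$ cut a node $A$. Together they divide $A$ into at most four nonempty parts. Given a tree on each part, we can form a tree on $A$ by applying $h_1$, and then applying $h_2$ on each side that it cuts. We can also do this in the opposite order. An *exchange* replaces one of these two subtrees by the other. It does not change the leaves.

For rules on the same variable, an exchange is a rotation. With four nonempty parts, it is the permutation of levels in Alexandr et al. (2024). With different variables and three parts, it extends a cut, permutes the levels and deletes the empty leaf.

An *exchange sampler* is a lazy Metropolis–Hastings chain for $\pi$ that proposes each available grow, prune and exchange with probability at least $n^{-a}$, for a constant $a$. Other moves may be added. A tree has $O(p^2n^3)$ available moves of these three kinds, so the uniform proposal qualifies.

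**Example 1.** This bottleneck argument is due to Ronen et al. (2022). Suppose two different rules at the root each reduce the squared approximation error by at least $\gamma n$, for a constant $\gamma>0$. With probability tending to one, both of the corresponding two-leaf trees have $e^{\Omega(n)}$ times the posterior mass of the one-leaf tree. Growing and pruning can leave the set of trees with a given root only through the one-leaf tree. So (2) gives $t_{\rm mix}\ge e^{\Omega(n)}$.

The change and swap moves of Chipman et al. (1998) do not always help. Let $p=1$, with three equally frequent covariate values and three fixed distinct means. The two trees with three leaves carry all but an exponentially small part of the posterior. No change or swap joins them, but one exchange does.

For a tree $Q$ on $A$ and a nonempty $E\subseteq A$, the *restriction* $Q|_E$ is obtained by intersecting every node with $E$ and dropping empty nodes and rules that no longer cut. If $h$ cuts $A$ into $A'$ and $A''$, let $Q^h$ be the tree with root rule $h$ and subtrees $Q|_{A'}$ and $Q|_{A''}$. The next lemma is a version of the transposition argument for decision trees (Cockett, 1987).

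**Lemma 1 (Lifting).** One can pass from $Q$ to $Q^h$ in at most $2|Q|$ moves: one grow for each leaf that $h$ cuts, and otherwise exchanges. Each intermediate tree arises from $Q$ by choosing disjoint nodes $B$ and replacing their subtrees $Q_B$ by $(Q_B)^h$.

*Proof.* Treat the nodes cut by $h$ from the bottom up. At a leaf, grow with $h$. At an internal node $B$, each child is either not cut by $h$ or already has $h$ at its top. Exchanging the rule of $B$ with $h$ therefore gives $(Q_B)^h$. ∎

Suppose that the partition of $Q$ refines that of $T$. Lifting the rules of $T$ from the root down cuts no leaf of $Q$. Hence exchanges turn $Q$ into a tree whose top part is $T$. In particular, *two trees are equivalent if and only if they are joined by exchanges.*

## 3. An oracle inequality for the mixing time

In Sections 3 and 4, $C$ denotes constants that depend only on $p,\alpha,\beta,\sigma,\tau,F$ and $a$. Its value may change from line to line.

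**Theorem 1.** Fix any design, any $f$ with $|f_i|\le F$, and any tree $T^*$ on $[n]$ with $L$ leaves. Put
$$D=L\log n+\|f-f_{T^*}\|^2.$$
With probability at least $1-1/n$ over the noise, every exchange sampler satisfies
$$t_{\rm mix}\le\exp\bigl(CD\log^2(2L)\bigr).$$
In particular, if $f$ is constant on the leaves of $T^*$, then $t_{\rm mix}\le n^{CL\log^2(2L)}$.

For a fixed Lipschitz function on $[0,1]^p$, a regular grid of boxes gives $\log t_{\rm mix}=O(n^{p/(p+2)}\log^3n)$, which is $o(n)$.

The proof uses canonical paths (Sinclair, 1992), directed towards one reference model as in Yang et al. (2016). We first show that complicated subtrees have little posterior mass inside every cell. We then show that a simple subtree can be replaced by the restriction of $T^*$ without losing much posterior mass along the way.

### 3.1 Cost and fit

Let $Q$ be a tree on a cell $A$, with its root placed at depth $d$. Let $\Pi_d(Q)$ be the probability that the prior, started from $A$ at depth $d$, produces $Q$. For a vector or a constant $u$, write
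$$\Lambda_A(u)=\frac1{\sigma^2}\sum_{i\in A}\Bigl(\varepsilon_i(u_i-f_i)-\tfrac12(u_i-f_i)^2\Bigr)$$
for the log-likelihood ratio of $u$ against $f$. Define the *cost*, *fit* and *weight* of $Q$ by
$$c_d(Q)=-\log\Pi_d(Q)+\frac12\sum_{\text{leaves }B}\log\Bigl(1+\frac{|B|\tau^2}{\sigma^2}\Bigr),$$
$$\varphi(Q)=\sum_{\text{leaves }B}\max_\mu\Bigl\{\Lambda_B(\mu)-\frac{\mu^2}{2\tau^2}\Bigr\},\qquad w_d(Q)=e^{\varphi(Q)-c_d(Q)}.$$
By (1), $\pi\propto w_0$. Replacing a subtree $Q$ at depth $d$ by $Q'$ multiplies $\pi$ by $w_d(Q')/w_d(Q)$.

The cost does not depend on $y$, and it is a sum of nonnegative terms, one for each node. Since $\Pi_d$ is a probability distribution,
$$\#\{Q\text{ on }A:\ c_d(Q)\le t\}\le e^t.\tag{3}$$
Let $d_B$ be the depth of a node $B$. For an internal node, let $m_B$ be the number of rules on its variable that cut it. Comparing term by term gives $C^{-1}\tilde c_d\le c_d\le C\tilde c_d$, where
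$$\tilde c_d(Q)=\sum_{\text{internal }B}\bigl(1+\log(1+d_B)+\log m_B\bigr)+\sum_{\text{leaves }B}\log(1+|B|).\tag{4}$$

The next lemma uses a fractional power of the weights, in the spirit of Barron and Cover (1991). The point is that the factors $|B|^{-1/2}$ in (1) keep the fractional sum bounded, whatever the design.

**Lemma 2.** With probability at least $1-1/(4n)$, every cell $A$ and every $d\le n$ satisfy
$$\sum_{Q\text{ on }A}e^{c_d(Q)/5}\,w_d(Q)\le n^C.$$

*Proof.* We first show that
$$z_d(A):=|A|^{1/3}\sum_{Q\text{ on }A}3^{|Q|}e^{-2c_d(Q)/3}\le C\quad\text{for all }A\text{ and }d.\tag{5}$$
The one-leaf tree contributes at most $b=3(\sigma/\tau)^{2/3}$. Let $m_j$ be the number of rules on variable $j$ that cut $A$. For a split into $A'$ and $A''$,
$$\Bigl(\frac{|A|}{|A'||A''|}\Bigr)^{1/3}\le|A'|^{-1/3}+|A''|^{-1/3}.$$
Decomposing at the root therefore gives
$$z_d(A)\le b+(1+d)^{-2\beta/3}\sum_{j:\,m_j>0}m_j^{-2/3}\sum_{\text{rules on }j}\bigl(|A'|^{-1/3}+|A''|^{-1/3}\bigr)z_{d+1}(A')z_{d+1}(A'').$$
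For fixed $j$ the sizes $|A'|$ are distinct positive integers, and so are the sizes $|A''|$. Since $\sum_{k\le m}k^{-1/3}\le\frac32m^{2/3}$, we obtain
$$z_d(A)\le b+3p(1+d)^{-2\beta/3}\max z_{d+1}(A')z_{d+1}(A'').$$
Choose a constant $d_0$ with $12bp(1+d_0)^{-2\beta/3}\le1$. Induction on $|A|$ gives $z_d(A)\le2b$ for all $d\ge d_0$. Applying the recursion $d_0$ more times proves (5).

Next let $\bar f$ be the average of $f$ on a leaf $B$. Then
$$\max_\mu\Lambda_B(\mu)=\tfrac12\xi^2+\Lambda_B(\bar f),\qquad \xi=\frac{\sum_{i\in B}\varepsilon_i}{\sigma\sqrt{|B|}}.$$
The two terms are independent, because $f-\bar f$ is orthogonal to the constants on $B$. Also $\mathbb Ee^{5\xi^2/12}=\sqrt6<3$, and $\mathbb Ee^{5\Lambda_B(\bar f)/6}\le1$ by Jensen's inequality. Different leaves are independent, so $\mathbb Ee^{5\varphi(Q)/6}\le3^{|Q|}$. Since $x\mapsto x^{5/6}$ is subadditive,
$$\mathbb E\Bigl(\sum_Qe^{\varphi(Q)-4c_d(Q)/5}\Bigr)^{5/6}\le z_d(A)\le C.$$
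Markov's inequality and a union bound over the at most $(n+1)n^{2p}$ pairs $(A,d)$ finish the proof. ∎

Write $g=f_{T^*}$, so that $|g_i|\le F$. The variable $\Lambda_A(g)$ is normal with mean $-v/2$ and variance $v$, where $v\le\|f-g\|^2/\sigma^2$. So with probability at least $1-1/(4n)$, it is at least $-CD$ for every cell. Since $g$ is constant on the leaves of $T^*|_A$, it follows with (4) that for some constant $C_1$,
$$c_d(T^*|_A)\le C_1D,\qquad w_d(T^*|_A)\ge e^{-C_1D}\tag{6}$$
for all cells $A$ and all $d\le n$.

Now fix $t=C_2D$. We take $C_2$ large enough that $t\ge C_1D+1$, that $t$ exceeds the cost of any single node, and that Lemma 2 and (6) give
$$\sum_{Q\text{ on }A:\ c_d(Q)>t}w_d(Q)\ \le\ n^Ce^{-t/5}\ \le\ \frac{w_d(T^*|_A)}{4n}.\tag{7}$$

### 3.2 Replacing a subtree

**Lemma 3.** With probability at least $1-1/(4n)$, the following holds for every cell $A$, every $d\le n$, and every tree $Q$ on $A$ with $c_d(Q)\le3t$. There is a path of at most $4n^2$ grows, prunes and exchanges from $Q$ to $T^*|_A$, and every tree $Q'$ on it satisfies
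$$w_d(Q')\ge e^{-CD\log^2(2L)}\,w_d(Q).$$

*Proof.* **The path.** We process the nodes $E$ of $T^*|_A$ recursively, starting at the root. When we reach $E$, it carries the subtree $Q|_E$.

- If $E$ is a leaf of $T^*|_A$, prune $Q|_E$ to a single leaf. We then call $E$ *finished*.
- Otherwise, lift the rule of $E$ by Lemma 1. First process the child with fewer leaves in $T^*|_A$, while the other child *waits*. Then process the other child.

This takes at most $4L|Q|\le4n^2$ moves, and the path does not depend on $y$. Each time a node is left waiting, the number of leaves of $T^*|_A$ below the current node drops by at least half. So at any moment there are at most $\log_2L$ waiting nodes and one *active* node, at which we are lifting or pruning.

**The cost.** We bound $\tilde c_d(Q')$ using (4). The rules already lifted and the finished leaves contribute at most $CL\log n$.

A waiting node $E$ carries $Q|_E$. The internal nodes and leaves of this subtree come from distinct internal nodes and leaves of $Q$. Restriction does not increase $m_B$ or $|B|$, and depths increase by at most $L$. Since $\log(1+d_B+L)\le\log(1+d_B)+\log(1+L)$, the subtree contributes at most $C\log(2L)\,\tilde c_d(Q)$.

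Pruning only lowers (4), so the same bound holds for an active node that is being pruned.

During a lift at $E$, each internal node or leaf of $Q$ has at most two copies below $E$, which at most doubles the bound. There are also the nodes carrying the rule being lifted. They have the form $E\cap B$ for disjoint nodes $B$ of $Q$. Their terms $\log m$ sum to at most $\sum\log(1+|B|)$, which by subadditivity is at most the leaf sum in $\tilde c_d(Q)$. Each of their remaining terms is at most $C\log(2L)$ times the term of the parent of $B$ in $\tilde c_d(Q)$, and each parent is used at most twice. If $B=A$, that term is instead at most $C\log n$.

Since $\tilde c_d(Q)\le CD$, summing over the waiting and active nodes gives
$$c_d(Q')\le CD\log^2(2L).\tag{8}$$

**The fit.** Let $A_0$ be the union of the finished leaves, together with the active node if it is being pruned. Put $A_1=A\setminus A_0$. At most $L+|Q|$ leaves of $Q'$ lie in $A_0$, and $g$ is constant on each. Every other leaf of $Q'$ lies in $A_1$ and inside a leaf of $Q$. Each leaf of $Q$ contains at most $2+\log_2L$ of these.

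Let $V$ be the span of $f1_{A_0}$, $g1_{A_0}$, and the vectors $1_B$ and $1_{B\cap A_0}$ for the leaves $B$ of $Q$. Let $\sigma^2\chi^2$ be the squared norm of the projection of $\varepsilon$ onto $V$. For $v\in V$,
$$|\langle\varepsilon,v\rangle|\le\tfrac12\sigma^2\chi^2+\tfrac12\|v\|^2.$$
Let $u$ be the step function whose values $u_B$ attain the maxima in $\varphi(Q)$. Each $u_B$ shrinks the mean of $y$ on $B$ towards zero. Hence
$$\sum_Bu_B^2\le2F^2|Q|+2\sigma^2\chi^2,\qquad \Lambda_{A_0}(u)\le\frac{\chi^2}2,\qquad \Lambda_{A_0}(g)\ge-\frac{\chi^2}2-\frac{\|f-g\|^2}{\sigma^2}.$$
In $\varphi(Q')$, use the values of $u$ on $A_1$ and those of $g$ on $A_0$. Since $\varphi(Q)\le\Lambda_{A_1}(u)+\Lambda_{A_0}(u)$, we get
$$\varphi(Q')\ge\varphi(Q)-\frac{\|f-g\|^2}{\sigma^2}-C\log(2L)\bigl(L+|Q|+\chi^2\bigr).\tag{9}$$

By (4) we have $|Q|\le CD$, so $\dim V\le CD$. By (3) there are at most $e^{CD}$ choices of $A$, $d$, $Q$ and a position on the path, and none of them depends on $y$. Since $\mathbb P(\chi^2\ge x)\le2^{\dim V/2}e^{-x/4}$, with probability at least $1-1/(4n)$ we have $\chi^2\le CD$ for all these choices. Now (8) and (9) give the claim. ∎

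### 3.3 Proof of Theorem 1

Assume (6), (7), the conclusion of Lemma 3, and $\|y\|^2\le Cn^2$. The last event has probability at least $1-1/(4n)$ by Markov's inequality, so together they have probability at least $1-1/n$.

Call a node *heavy* if its subtree has cost greater than $t$. Given $T$, choose a heavy node with no heavy child, or the root if there is no heavy node. Call the chosen node $A$. Its subtree has cost at most $3t$. Let $\Psi(T)$ be the result of replacing this subtree by $T^*|_A$.

A replacement at a heavy node lowers $c_0(T)$ by at least one, and $c_0(T)\le Cn\log n$. If $T$ has no heavy node, then $\Psi(T)=T^*$. So every orbit of $\Psi$ reaches $T^*$ within $Cn\log n$ steps. Joining the paths from Lemma 3 and erasing loops gives a path $\gamma_T$ from $T$ to $T^*$, of length at most $\ell=Cn^3\log n$.

Let $U\ne T^*$. Every preimage of $U$ is obtained by choosing a node $A$ of $U$ whose subtree is $T^*|_A$, and substituting a subtree of cost greater than $t$. There are fewer than $2n$ nodes, so (7) gives
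$$\pi(\Psi^{-1}(U))\le\pi(U)/2.$$
Summing a geometric series, the trees whose orbit passes through $U$ have total mass at most $2\pi(U)$.

Now fix a move $e=\{U',U''\}$, and suppose it is used on the way from $U$ to $\Psi(U)$. Then $U$ differs from $U'$ only below one node of $U'$, where $U$ has a subtree of cost at most $3t$. By (3) there are at most $2ne^{3t}$ such trees $U$. Applying Lemma 3 to each of them,
$$\sum_{T:\,e\in\gamma_T}\pi(T)\le4ne^{3t}\,e^{CD\log^2(2L)}\min\{\pi(U'),\pi(U'')\}.\tag{10}$$

For any function $\psi$ on trees, Cauchy–Schwarz gives
$$\operatorname{Var}_\pi\psi\le\sum_T\pi(T)\bigl(\psi(T)-\psi(T^*)\bigr)^2\le\ell\sum_{e}\bigl(\psi(U')-\psi(U'')\bigr)^2\sum_{T:\,e\in\gamma_T}\pi(T).$$
The stationary flow across $e$ is at least $\frac12n^{-a}\min\{\pi(U'),\pi(U'')\}$. With (10) and $D\ge\log n$, this yields $t_{\rm rel}\le\exp(CD\log^2(2L))$.

Finally, (1) gives $\log(1/\pi(T))\le c_0(T)+\|y\|^2/(2\sigma^2)\le Cn^2$. The bound on $t_{\rm mix}$ follows. ∎

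## 4. A limit on what nearly equivalent trees can do

Alexandr et al. (2024) observed that a pinwheel of rectangles does not come from a tree. Dividing its four arms into stripes turns this observation into a lower bound.

Call two trees *near* if their sets of leaves have a symmetric difference of size at most $L/10$, or if their partitions agree after deleting at most $n/32$ observations. For $L\ge30$, this includes every grow, every prune and every jump between equivalent trees.

**Theorem 2.** Let $p=2$, let $k\ge6$ and $r\ge k^C$ be integers, and put $L=5k$ and $n=8kr$. There is a design of size $n$, and a function $f$ with values in $[0,1]$ given by a tree with $L$ leaves, for which the following holds with probability at least $0.99$. Every Markov chain with stationary distribution $\pi$ that moves only between near trees has
$$t_{\rm mix}\ge n^{L/50}.$$

*Proof.* The bottom *arm* consists of the $k$ *stripes* $\{(0,i),(2k,i)\}$, for $0\le i<k$. The right, top and left arms are its successive images under the rotation $(x_1,x_2)\mapsto(4k-x_2,x_1)$. Place $r$ observations at each of the $8k$ sites. Let $f$ be constant on each stripe, with the distinct values $j/(4k)$, $1\le j\le4k$.

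Call a tree *pure* if each leaf lies in one stripe. For a pure tree $T$, let $Y(T)$ be the set of stripes whose two sites are separated. Then $|T|=4k+|Y(T)|$.

The bottom stripes span $[0,2k]$ in the first coordinate, and the top stripes span $[2k,4k]$. So every root rule on $X_1$ separates all stripes of some arm. The same holds for $X_2$ by symmetry. Hence $Y(T)$ always contains a whole arm.

Conversely, some pure tree has $Y(T)$ equal to the bottom arm. Start with $X_1<k$. On the lower side, use $X_2<k$. On the upper side, split off the top arm with $X_2<3k$, and then split the remainder with $X_1<3k$. Parallel rules divide each of the five resulting groups into $k$ leaves. This tree has $L$ leaves and represents $f$. By symmetry, there is such a tree for each arm.

For an arm $J$, let $\mathcal A_J$ be the set of pure trees with $J\subseteq Y(T)$ and $|Y(T)|\le3k/2$. These four sets are disjoint, so one of them has mass at most $1/2$. Let $\mathcal B$ consist of the impure trees and the pure trees with $|Y(T)|>3k/2$.

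If $T$ and $T'$ are pure and near, then $Y(T)$ and $Y(T')$ differ in at most $k/4$ stripes. Indeed, each differing stripe adds three leaves to the symmetric difference and forces $r$ deletions. If moreover $T\in\mathcal A_J$, then $Y(T')$ has at most $3k/4$ stripes outside $J$. It therefore contains no other arm, so it contains $J$. Thus every move out of $\mathcal A_J$ lands in $\mathcal B$.

Let $\sigma^2\chi^2$ be the squared norm of the projection of $\varepsilon$ onto the vectors that are constant on sites. With probability at least $0.99$ we have $\chi^2\le800k$. Every such vector $u$ satisfies
$$\Lambda_{[n]}(u)\le\chi^2-\|u-f\|^2/(4\sigma^2).$$
So pure trees have $|\varphi(T)|\le Ck$, the lower bound coming from $u=f$. For impure trees, every step function has $\|u-f\|^2\ge r/(32k^2)$, so $\varphi(T)\le Ck-r/(Ck^2)$.

The leaves of a pure tree have size $r$ or $2r$. Every tree has at most $8k$ leaves, and hence prior probability at least $e^{-Ck\log k}$. Therefore
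$$w_0(\mathcal A_J)\ge e^{-Ck\log k}\,r^{-5k/2},\qquad w_0(\mathcal B)\le e^{Ck}\bigl(r^{-11k/4}+e^{-r/(Ck^2)}\bigr).$$
If $r\ge k^C$ with $C$ large enough, then (2) gives $t_{\rm mix}\ge r^{k/5}/4\ge n^{L/50}$. ∎

## 5. Counting and sampling equivalent trees

Theorem 1 never requires a uniform sample from an equivalence class. We now determine when one can be obtained. Parts (i) and (ii) below use the usual recursion over boxes (see Donoho, 1997).

**Theorem 3.** Let $T$ be a tree with $L$ leaves.

**(i) (Fixed dimension)** For any integer $t\ge0$, the trees whose partition disagrees with that of $T$ on at most $t$ pairs of observations can be counted and sampled uniformly in $n^{O(p)}$ arithmetic operations.

**(ii) (Grids)** If the design is a full product grid, the trees equivalent to $T$ can be counted and sampled, uniformly or with weights $\Pi$, in a number of operations polynomial in $L$ and $p$.

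**(iii) (Unbounded dimension)** For general designs in $\{0,1\}^p$, it is NP-hard to approximate the number of equivalent trees within a factor $2^n$. Unless NP = RP, no polynomial-time algorithm samples them within total variation distance $1/2$ of uniform.

*Proof.* (i) For a cell $A$, put $e(A)=\binom{|A|}2-2\sum_B\binom{|A\cap B|}2$, where $B$ runs over the leaves of $T$. The number of pairs on which $T'$ disagrees with $T$ is $\sum_B\binom{|B|}2$ plus the sum of $e(A)$ over the leaves of $T'$. Compute
$$G_A(z)=z^{e(A)}+\sum_{\text{rules cutting }A}G_{A'}(z)\,G_{A''}(z)$$
for all cells. The coefficients give the counts, and tracing back through the recursion gives uniform samples.

(ii) Every node of an equivalent tree is a box that is a union of leaves of $T$. Such a box is determined by the two leaves containing its lowest and highest corners, so there are at most $L^2$ of them. Only rules along faces of leaves can occur, and depths are less than $L$. The recursion over these boxes and depths has polynomial size.

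(iii) For some $\eta>0$, it is NP-hard to approximate the size of a minimum vertex cover within a factor $1+\eta$ in graphs of maximum degree three (Alimonti and Kann, 2000). Take such a graph with no isolated vertices.

For each edge $e$, create two observations $a_e$ and $b_e$. For each vertex $v$, create a variable equal to one exactly on the $a_e$ with $v\in e$. For each edge $e$, create $H=(32n)^{\lceil6/\eta\rceil}$ copies of a variable equal to one exactly on $a_e$ and $b_e$. Consider the class of trees whose leaves are singletons. One member is easily found, and all members have $n-1$ internal nodes.

Let $k\ge n/6$ be the size of a minimum cover. Only an endpoint of $e$ separates $a_e$ from $b_e$, so the vertex variables in any tree of the class form a cover. Conversely, query the vertices of a minimum cover in turn along the zero branch. By minimality each query cuts its node, and edge variables complete the tree.

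If we forget which copies are used, at most $(8n)^n$ patterns remain. A pattern with $k'$ vertex nodes accounts for $H^{n-1-k'}$ trees. So the size of the class lies between $H^{n-1-k}$ and $(8n)^nH^{n-1-k}$. An estimate within a factor $2^n$ locates $k$ in an interval of length at most $\eta n/6\le\eta k$.

Likewise, the fraction of trees with more than $(1+\eta)k$ vertex nodes is at most $(8n)^nH^{-\eta k}\le2^{-n}$. A sampler would therefore find a cover of size at most $(1+\eta)k$ with probability at least $1/4$. ∎

## 6. The large $p$ setting

In Theorem 2, different leaves of the true tree share a value. We now show that for generic leaf values and discrete covariates, the dependence on $n$ disappears.

### 6.1 Setting & notation

Let the $x_i$ be independent draws from a product distribution on $[q]^p$, where $q\ge2$, independent of the noise. Assume that each coordinate takes each value with probability at least $\rho$. Fix $1\le s\le p$ and put $M=\rho^{-s}$.

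In this section trees partition the grid $[q]^p$, and a leaf with no observations contributes a factor of one to (1). A tree or its partition is *admissible* if it uses at most $s$ variables. It then has at most $M$ leaves. We allow any prior that is positive exactly on the admissible trees. Write $W(P)$ and $\pi(P)$ for the total prior and posterior mass of the trees with partition $P$. We choose units so that $\tau\ge1$.

One step of the *class sampler* from $P$ is as follows.

1. With probability $1/2$, go to step 4. Otherwise choose a leaf $R$ and one of the $p(q-1)$ rules $h$, both uniformly.
2. If $h$ cuts $R$, propose that split. If $h$ cuts some box into $R$ (the lower part) and another leaf, propose to merge the two. Otherwise go to step 4.
3. Accept the proposal $P'$ with probability $\min\{1,\pi(P')|P|/(\pi(P)|P'|)\}$.
4. Draw a tree from the prior conditioned on the current partition.

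The sampler is reversible with respect to $\pi$. The recursion of Theorem 3(ii) also detects partitions that come from no tree. So a step takes polynomial time for the prior of Section 2 restricted to admissible trees. It also does so for the prior that has $W(P)\propto\lambda^{-|P|}$ and is uniform within classes.

Assume that $|f|\le F$ and that $f$ is constant on the leaves of an admissible partition $P^*$, with variable set $S$. A split of a box $R$ into $R'$ and $R''$ on variable $j$ is *informative* if some line of $R$ in direction $j$ meets two leaves of $P^*$. Otherwise it is *null*. For a null split, independence gives $\mathbb P(B\mid R')=\mathbb P(B\mid R'')$ for all $B\in P^*$.

We say that $f$ has *margin* $\Delta\in(0,1]$ if every informative split has
$$\bigl|\mathbb E[f\mid R']-\mathbb E[f\mid R'']\bigr|\ge\Delta.$$
Finally, the *price* of an admissible split from $P$ to $P'$ is $\log\bigl(\tau\sqrt n\,W(P)/W(P')\bigr)$.

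### 6.2 Generic trees have no traps

**Lemma 4.** For every informative split, some $B\in P^*$ has $\mathbb P(B\mid R')-\mathbb P(B\mid R'')\ge1/M$, where $R'$ is the lower part. If the leaf values are independent with densities at most $\kappa\ge1$, then $f$ has margin $\delta/(2\kappa M^4)$ with probability at least $1-\delta$.

*Proof.* Take a line of $R$ in direction $j$ that meets two leaves, and let $B$ be the first leaf on it. The $j$-th side of $B$ meets that of $R$ in a proper initial segment. So its conditional probabilities under $R'$ and $R''$ differ by at least $\rho$. Each other variable in $S$ contributes a common factor of at least $\rho$, and variables outside $S$ contribute one. This proves the first claim.

The difference of means is thus a linear form in the leaf values with a coefficient of at least $1/M$. Its absolute value is below $\Delta$ with probability at most $2\Delta\kappa M$. The form depends only on the rule and on the sides of $R$ in $S$, so there are at most $q^{2s}sq\le M^3$ such forms. A union bound finishes the proof. ∎

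Call a move between admissible partitions *good* if it makes an informative split or undoes a null split. Every split or merge is either good or the reverse of a good move.

**Lemma 5.** The only admissible partition with no good move is $P^*$. Every sequence of good moves has length at most $5M^3$.

*Proof.* All splits of a leaf of $P^*$ are null, and every merge in $P^*$ undoes an informative split. So $P^*$ has no good move.

Let $P\ne P^*$ use the variable set $J$. Fixing the coordinates outside $J$ turns $P^*$ into a tree partition of $[q]^J$. Let $P_J$ be the common refinement of all these partitions, extended to $[q]^p$. It comes from a tree that uses only variables in $J\cap S$, as one sees by growing restrictions of each tree below the leaves of the previous ones. There are three cases.

- Some leaf $R$ of $P$ lies in no leaf of $P_J$. Then $R$ contains two points that agree outside $J$ and lie in different leaves of $P^*$. Changing one coordinate at a time, we find an informative split on a variable in $J$. It is admissible.
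- $P$ strictly refines $P_J$. By Lemma 1, $P$ has a tree whose top part is a tree for $P_J$. Two sibling leaves of this tree lie in one leaf of $P_J$, and merging them undoes a null split.
- $P=P_J$. Then $J\subseteq S$. Repeat the first two cases with $S$ in place of $J$, noting that $P_S=P^*$ and that every split on a variable in $S$ is admissible.

For the length bound, put
$$\Phi(P)=\sum_{R\in P}\sum_{B\in P^*}\mathbb P(R)\,\mathbb P(B\mid R)^2\in[0,1].$$
A split increases $\Phi$ by
$$\frac{\mathbb P(R')\mathbb P(R'')}{\mathbb P(R)}\sum_B\bigl(\mathbb P(B\mid R')-\mathbb P(B\mid R'')\bigr)^2.$$
This is zero for a null split. For an admissible informative split it is at least $1/(2M^3)$, by Lemma 4. So a sequence of good moves has at most $2M^3$ splits, and hence at most $2M^3+M$ merges. ∎

**Theorem 4.** In the setting of Section 6.1, let $f$ have margin $\Delta$, let $0<\delta<1$, and put $\zeta=s\log(p/\rho)+\log(1/\delta)$. There is a constant $C=C(F,\sigma)$ with the following property. If every price lies between $C\zeta$ and $n\Delta^2/(CM)$, then with probability at least $1-\delta$ the class sampler has
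$$t_{\rm mix}\le\lceil100\,M^5p\rceil.$$

For example, take $\tau=1$ and $W(P)\propto e^{-C\zeta|P|}$. The hypothesis then holds once $n$ exceeds a constant multiple of $M\Delta^{-2}(\zeta+\log n)$, so the sample size need only be logarithmic in $p$.

*Proof.* Implied constants depend only on $F$ and $\sigma$. The hypothesis gives $n\ge C^2M\zeta$. At most $(pq^2)^s$ boxes $R$ involve $s$ or fewer variables, and each has probability at least $1/M$. Let $n_R$ be the number of observations in $R$, and let $\bar y_R$ be their mean. By Chernoff and sub-Gaussian tail bounds, with probability at least $1-\delta$ all these boxes satisfy
$$n_R\ge\frac n{2M},\qquad\bigl|\bar y_R-\mathbb E[f\mid R]\bigr|=O\bigl(\sqrt{\zeta/n_R}\bigr).$$

By (1), a split with price $b$ then has
$$\log\frac{\pi(P')}{\pi(P)}=G-b+O(\zeta),\qquad G=\frac{n_{R'}n_{R''}}{2\sigma^2n_R}\,(\bar y_{R'}-\bar y_{R''})^2.$$
For a null split $G=O(\zeta)$. For an informative split $G\ge n\Delta^2/(16\sigma^2M)-O(\zeta)$. So for $C$ large, every good move multiplies $\pi$ by at least $e^{20\zeta}$.

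Hence good proposals are always accepted, and all other proposals are accepted with probability at most $2e^{-20\zeta}$. Since $M^5p\le e^{5\zeta}$ and $e^\zeta\ge2$, with probability at least $0.9$ only good moves occur in the first $\lceil100M^5p\rceil$ steps.

Each available good move is proposed with probability at least $1/(2M^2p)$. By Lemma 5, the chain that makes only good moves is absorbed at $P^*$ in expected time at most $10M^5p$. By Markov's inequality and the previous paragraph, the class sampler is at $P^*$ at the stated time with probability at least $0.8$, from any start. Given the partition, the law of the tree does not depend on the start. So any two starting trees lead to laws within total variation distance $0.2$, which proves the bound. ∎

**Corollary 1.** Fix the grid, the product distribution, and a function $f$ with positive margin for some tree partition. By Lemma 4, this covers almost all choices of leaf values. Use the prior of Section 2 and an exchange sampler whose proposal probabilities for grows, prunes and exchanges are bounded below. Then, with probability tending to one, $t_{\rm mix}$ is bounded by a constant independent of $n$.

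*Proof.* Take $s=p$ and $\delta=1/\log n$. With probability tending to one, every grid point is observed, so trees on the data are the same as trees on the grid. All prices equal $\frac12\log n+O(1)$, so the estimates in the proof of Theorem 4 apply for large $n$.

By Lemmas 1 and 5, any tree can be taken to a fixed tree for $P^*$ by boundedly many exchanges and good grows and prunes. Prior ratios are bounded, so each of these steps has probability bounded below. By laziness, the chain is at that fixed tree at a fixed time with probability bounded below, from every start. This bounds $t_{\rm mix}$. ∎

## 7. Next steps

Our results leave three questions open.

**Problem 1.** Does Theorem 1 extend to BART with a fixed number of trees? Our proof uses the fact that the posterior weight factors over disjoint subtrees, which fails for a sum of trees.

**Problem 2.** Is the factor $\log^2(2L)$ between Theorems 1 and 2 necessary?

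**Problem 3.** For a fixed Lipschitz function and a continuous design, Theorem 1 gives only a subexponential bound. Can a sampler based on equivalent trees mix in polynomial time in that setting?
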